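# ONE INEQUALITY FOR THE LAST-ITERATE CONVERGENCE OF REFLECTED ALGORITHMS IN TIME-VARYING GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short, self-contained proof that the reflected gradient (RG) and accelerated reflected gradient (ARG) algorithms have last-iterate rates $O(1/\sqrt T)$ and $O(1/T)$ in games on bounded action sets that converge quickly to a monotone limit. This is the main result of *Similarity and Separation of Last-Iterate Convergence between Optimism and Reflected Algorithms in Time-Varying Games*. Both rates follow from one inequality with a three-line proof. For RG it is applied to the state of the algorithm, and for ARG to the state multiplied by the time. The rates need no best-iterate analysis, no comparison with an equilibrium and no induction on the residuals. The proof includes the comonotone extension, and it allows larger step sizes and perturbations than the original statements.

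## 1 INTRODUCTION

This paper concerns repeated games in which the players choose actions from a compact convex set and observe the gradients of their costs. The costs change from round to round and approach those of a limit game. The players want their current action, rather than an average of past actions, to be an approximate equilibrium of that limit.

Anonymous (n.d.), called *the source paper* below, gives convergence rates for the RG and ARG algorithms in this setting in its Theorems 2 and 4. We address the following question: can one short argument prove both theorems at full strength?

### 1.1 BACKGROUND

The RG algorithm (Malitsky (2015)) uses one gradient and one projection per round. The ARG algorithm (Cai & Zheng (2023)) has the same cost and adds a vanishing pull towards the initial point, following Halpern (1967).

The source paper analyses them separately, adapting the time-invariant proofs of Cai & Zheng (2023). For RG, a many-term identity shows that a potential almost decreases. A second potential, centred at an equilibrium and based on Hsieh et al. (2019), gives a best-iterate rate, which is then transferred to the last iterate. For ARG, another identity controls a third potential. That potential may increase by a multiple of the squared residual, so the proof ends with an induction. Perturbation terms are carried through every stage.

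### 1.2 RELATED WORKS

#### 1.2.1 Previous research on reflected algorithms

Our basic potential $P$ is the RG potential of Cai & Zheng (2023). Tran-Dinh (2023) gives best-iterate and last-iterate analyses of the extension of RG to monotone inclusions. Anchored potentials, made of a squared residual weighted by $t^2$ and an inner product weighted by $t$, go back to Diakonikolas (2020) and Yoon & Ryu (2021).

The shortest related analysis that we know is Lemma 2.2 of Li et al. (2026). It treats SHARP, an anchored algorithm whose reflected point differs from that of ARG, for a fixed monotone operator and step sizes up to $1/(2L)$. Its computation corresponds to the monotone case of our Lemma 1 for rescaled states. It does not cover RG, ARG, perturbations or comonotone operators. Boţ et al. (2024) reach step sizes below $1/(2L)$ with another accelerated reflected algorithm. Chen (2026) gives a common analysis of several other anchored algorithms for unconstrained problems.

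#### 1.2.2 Previous research on time-varying games

Feng et al. (2023) study last iterates in bilinear games with summable perturbations. Chen & Yu (2025) treat the extra gradient and past extra gradient algorithms in convergent perturbed monotone games. We regard a perturbation as an error in evaluating the limit gradient. For the Halpern iteration with a cocoercive operator, bounds in terms of weighted sums of squared errors appear in Liang et al. (2024).

### 1.3 OUR CONTRIBUTIONS

The proof is simpler for three reasons.

- **One inequality serves both algorithms.** After multiplication by $t$, the state of ARG obeys the same linear relation as the state of RG. An identity valid for every quadratic form then produces the ARG potential. No residual term appears in its increments, so it telescopes.
- **Boundedness replaces the best-iterate analysis.** A bounded trajectory cannot keep a large velocity without changing it, and every change of velocity lowers the RG potential. One summation by parts turns this into the rate. This step is a discrete form of the classical interpolation between a function and its second derivative (Hardy et al. (1934)).
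- **The perturbation is estimated once.** All potentials are defined with the limit gradient, so the perturbation enters only through one triangle inequality.

Table 1: Comparison of the statements. The last two rows assume perturbations of size $t^{-a}$.

| | SOURCE PAPER | THIS PAPER |
|---|---|---|
| RG step size, monotone limit | $\eta L<1/(1+\sqrt2)$ | $\eta L<1/2$ |
| ARG step size, monotone limit | $\eta L<1/\sqrt{24}$ | $\eta L<1/2$ |
| Comonotone limit | ARG | RG and ARG |
| RG has rate $O(1/\sqrt T)$ | $a\ge2$ | $a\ge1$ |
| ARG has rate $O(1/T)$ | $a>3$ | $a>3/2$ |

**Remark 1.** *Our proof uses the boundedness of the action set, which Theorems 2 and 4 of the source paper also assume. It does not replace the time-invariant results for unbounded sets. The source paper's results on periodic games and on the optimistic gradient algorithm are independent of those two theorems and are not treated here.*

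Section 2 sets up the model. Sections 3 and 4 state the results for RG and ARG, and Section 5 concludes. Sections A to C contain the complete proofs, which use no outside results.

## 2 PRELIMINARIES

### 2.1 NOTATIONS

We work in Euclidean space $\mathbb R^n$. The joint action set $\mathcal Z$ is nonempty, compact and convex. Its normal cone at $z\in\mathcal Z$ is
$$N(z)=\{c:\langle c,z'-z\rangle\le0\ \text{ for all } z'\in\mathcal Z\},$$
and the projection onto $\mathcal Z$ satisfies $y-\Pi_{\mathcal Z}(y)\in N(\Pi_{\mathcal Z}(y))$. We write $D$ for the diameter of $\mathcal Z\cup\{z_0\}$, where $z_0$ is the initial point.

### 2.2 MODEL OF TIME-VARYING GAMES

The players' gradients at time $t$ form a map $F_t=F+G_t$ from $\mathbb R^n$ to $\mathbb R^n$. The map $F$, written $F_\infty$ in the source paper, is $L$-Lipschitz with $L>0$. The game is *convergent perturbed* if $G_t\to0$.

**Definition 1.** *Let $\rho\le0$. The limit game is $\rho$-comonotone if*
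$$\langle p-p',z-z'\rangle\ge\rho\|p-p'\|^2$$
*for all $z,z'\in\mathcal Z$, $p\in F(z)+N(z)$ and $p'\in F(z')+N(z')$.*

If $F$ is monotone, that is, $\langle F(z)-F(z'),z-z'\rangle\ge0$ for all $z,z'$, then Definition 1 holds with $\rho=0$. The source paper states its comonotone extension for every $F_t$. This implies Definition 1: fix the points and the normal vectors, and let $t\to\infty$.

As in the source paper's proofs, $\max\|G_t\|$ bounds $G_t$ at the point $z_{t+1/2}$ where the algorithm evaluates it. We use only
$$\epsilon_t:=\|G_t(z_{t+1/2})\|\le\max\|G_t\|.$$

**Assumption 1** (Bounded accumulated perturbations). $\sum_{t\ge0}\max\|G_t\|<\infty$.

This assumption is in force only where stated.

### 2.3 NASH EQUILIBRIA AND TANGENT RESIDUAL

A Nash equilibrium of a monotone limit game is a point $z^*\in\mathcal Z$ with $\langle F(z^*),z-z^*\rangle\ge0$ for all $z\in\mathcal Z$. The error of an action $z\in\mathcal Z$ is measured by its tangent residual (Cai et al. (2022)),
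$$r^{tan}(z)=\min_{c\in N(z)}\|F(z)+c\|.$$

### 2.4 LEARNING ALGORITHMS IN GAMES

Both algorithms take a step size $\eta>0$ and arbitrary initial points $z_0$ and $z_{1/2}$. For RG, choosing $z_{1/2}$ is equivalent to choosing $z_{-1}$. In each algorithm the first rule applies for $t\ge1$ and the second for $t\ge0$.

**Algorithm 1** (RG).
$$z_{t+1/2}=2z_t-z_{t-1},\qquad z_{t+1}=\Pi_{\mathcal Z}\big(z_t-\eta F_t(z_{t+1/2})\big).$$

**Algorithm 2** (ARG).
$$z_{t+1/2}=2z_t-z_{t-1}+\frac{z_0-z_t}{t+1}-\frac{z_0-z_{t-1}}{t},\qquad z_{t+1}=\Pi_{\mathcal Z}\Big(z_t-\eta F_t(z_{t+1/2})+\frac{z_0-z_t}{t+1}\Big).$$

One step-size condition covers both. Put $\lambda=\eta L$, $\gamma=-\rho/\eta\ge0$ and $\mu=\frac12-2\gamma$. The condition is
$$\kappa:=\mu-(2+4\gamma)\lambda^2>0.\tag{1}$$
It implies $\gamma<\frac14$, $\lambda<\frac12$ and $\kappa<\mu\le\frac12$. For $\rho=0$ it says exactly that $\eta<1/(2L)$.

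## 3 CONVERGENCE RESULTS OF THE RG ALGORITHM

In this section, we bound the last iterate of RG under arbitrary perturbations. Part (b) contains Theorem 2 of the source paper, because $1/(1+\sqrt2)<1/2$.

**Theorem 1.** *(a) If the limit game is $\rho$-comonotone and (1) holds, then for all integers $1\le s<T$ the RG algorithm satisfies*
$$r^{tan}(z_T)^2\le\frac{40D^2}{\kappa\eta^2(T-s)}+\frac{12}{\kappa}\sum_{t=s}^{T-1}\epsilon_t^2 .$$

*(b) If $F$ is monotone, $\eta<1/(2L)$ and Assumption 1 holds, then*
$$r^{tan}(z_T)=\max\Big\{O\big(1/\sqrt T\big),\ O\Big(\sqrt{\textstyle\sum_{t\ge T/2}\max\|G_t\|}\Big)\Big\}.$$
*Moreover, $z_T$ converges to a Nash equilibrium of the limit game.*

*Proof sketch.* The potential decreases by a multiple of the squared change of velocity, up to the perturbation. It is also at most a telescoping term plus a multiple of the change of velocity, again up to the perturbation. We add these two estimates with weights $k^2$ and $2k+1$, where $k=t-s$, and sum.

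Section B contains the complete proof.

## 4 CONVERGENCE RESULTS OF THE ARG ALGORITHM

In this section, we give the corresponding bound for ARG.

**Theorem 2.** *Suppose that the limit game is $\rho$-comonotone and (1) holds. Let $s=\lfloor2\mu/\kappa\rfloor$.*

*(a) There is a constant $C$, determined by $D$, $\eta$, $\rho$ and the first $s$ iterations, such that for all $T\ge s$ the ARG algorithm satisfies*
$$r^{tan}(z_T)^2\le\frac1{T^2}\Big(C+\frac{12}{\kappa}\sum_{t=s}^{T-1}(t+1)^2\epsilon_t^2\Big).$$

*(b) If $\sum_t t^2\max\|G_t\|<\infty$, then $r^{tan}(z_T)=O(1/T)$. Under Assumption 1, $r^{tan}(z_T)\to0$ and*
$$r^{tan}(z_T)=\max\Big\{O(1/T),\ O\Big(\sqrt{\textstyle\sum_{t=1}^{T}\max\|G_t\|}\Big)\Big\}.$$

This contains Theorem 4 of the source paper, including its extension. The step-size condition there is
$$\tfrac12-\big(12-\tfrac{4\rho}{\eta}\big)\eta^2L^2+\tfrac{2\rho}{\eta}\ge0,$$
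which for $\rho=0$ reads $\eta L\le1/\sqrt{24}$. In our notation it says $\kappa\ge10\lambda^2$, so it implies (1).

*Proof sketch.* We apply the inequality used for RG to the state multiplied by $t$. This gives a potential whose increments, from time $s$ on, are bounded by the perturbation alone. The potential is at least $\frac12\eta^2t^2r^{tan}(z_t)^2-2D^2$.

Section C contains the complete proof.

## 5 CONCLUSION

The last-iterate rates of RG and ARG in convergent perturbed games follow from one inequality between consecutive states. The rate proofs use comonotonicity once per round, the Lipschitz condition once per round, and the diameter of the action set. We have not tried to optimize condition (1), and we do not determine the largest admissible step size for these games.

## REFERENCES

Anonymous. Similarity and separation of last-iterate convergence between optimism and reflected algorithms in time-varying games. Manuscript, n.d.

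R. I. Boţ, D.-K. Nguyen and C. Zong. Fast reflected forward-backward algorithm: achieving fast convergence rates for convex optimization with linear cone constraints. arXiv:2412.11505, 2024.

Y. Cai, A. Oikonomou and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.

Y. Cai and W. Zheng. Accelerated single-call methods for constrained min-max optimization. *ICLR*, 2023. arXiv:2210.03096.

V. Cevher and B. C. Vũ. A reflected forward-backward splitting method for monotone inclusions involving Lipschitzian operators. *Set-Valued Var. Anal.*, 29:163–174, 2021.

Y. Chen and J. Yu. Classic but everlasting: traditional gradient-based algorithms converge fast even in time-varying multi-player games. *ICLR*, 2025.

Z. Chen. A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905, 2026.

J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.

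Y. Feng, H. Fu, Q. Hu, P. Li, I. Panageas, B. Peng and X. Wang. On the last-iterate convergence in time-varying zero-sum games: extra gradient succeeds where optimism fails. *NeurIPS*, 2023.

B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 73:957–961, 1967.

G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

Y.-G. Hsieh, F. Iutzeler, J. Malick and P. Mertikopoulos. On the convergence of single-call stochastic extra-gradient methods. *NeurIPS*, 2019.

J. Li, D. Sun, H. Wang, L. Zhang and W. Zhao. Accelerated reflected splitting with degenerate preconditioning for monotone inclusions. arXiv:2611.36293, 2026.

L. Liang, Z. Xu, K.-C. Toh and J.-J. Zhu. An inexact Halpern iteration with application to distributionally robust optimization. arXiv:2402.06033, 2024.

Y. Malitsky. Projected reflected gradient methods for monotone variational inequalities. *SIAM J. Optim.*, 25:502–520, 2015.

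Q. Tran-Dinh. Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments. arXiv:2303.17192, 2023.

T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.

## A ADDITIONAL LEMMAS

From now on, the limit game is $\rho$-comonotone and (1) holds. On triples $\xi=(x,w,v)\in(\mathbb R^n)^3$, define the quadratic forms
$$P(\xi)=\|w\|^2+\|v-w\|^2,\qquad q(\xi)=2\langle w,x\rangle+2\gamma\|w\|^2+\mu\|v\|^2 .$$

**Lemma 1.** *If $\xi=(x,w,v)$ and $\xi'=(x',w',v')$ satisfy $x'=x-v'$, then*
$$P(\xi')-P(\xi)+q(\xi'-\xi)\le(2+4\gamma)\|v'-w'\|^2 .$$

*Proof.* We have
$$\begin{aligned}
P(\xi')-P(\xi)-2\langle w'-w,v'\rangle&=2\|v'-w'\|^2-\|v'-w\|^2-\|v-w\|^2,\\
2\gamma\|w'-w\|^2&\le4\gamma\|v'-w'\|^2+4\gamma\|v'-w\|^2,\\
\mu\|v'-v\|^2&\le(1-4\gamma)\big(\|v'-w\|^2+\|v-w\|^2\big).
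\end{aligned}$$
The first line follows by expanding $\|v'-w'\|^2-\|v'-w\|^2$, and the other two from $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. Add the three lines and discard the term $-4\gamma\|v-w\|^2$. $\square$

We now attach a triple to each round. Put $a_t=z_t$ for RG and $a_t=z_t+\frac{z_0-z_t}{t+1}$ for ARG. Both algorithms then read
$$z_{t+1/2}=a_t-(a_{t-1}-z_t),\qquad z_{t+1}=\Pi_{\mathcal Z}\big(a_t-\eta F_t(z_{t+1/2})\big).$$
For $t\ge1$, define
$$x_t=z_t-z_0,\qquad v_t=a_{t-1}-z_t,\qquad c_t=v_t-\eta F_{t-1}(z_{t-1/2}),\qquad w_t=\eta F(z_t)+c_t,$$
and abbreviate
$$\xi_t=(x_t,w_t,v_t),\qquad P_t=P(\xi_t),\qquad d_t=\|v_{t+1}-v_t\|,\qquad e_t=6\eta^2\epsilon_t^2/\kappa .$$
The projection step gives $c_t\in N(z_t)$. Hence $w_t/\eta\in F(z_t)+N(z_t)$, and
$$\eta^2\,r^{tan}(z_t)^2\le\|w_t\|^2\le P_t.\tag{2}$$

**Lemma 2.** *For both algorithms and all $t\ge1$,*
$$q(\xi_{t+1}-\xi_t)\ge\mu d_t^2,\tag{3}$$
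$$(2+4\gamma)\|v_{t+1}-w_{t+1}\|^2\le\big(\mu-\tfrac\kappa2\big)d_t^2+e_t.\tag{4}$$

*Proof.* Definition 1 gives $\langle w_{t+1}-w_t,x_{t+1}-x_t\rangle+\gamma\|w_{t+1}-w_t\|^2\ge0$, which is (3).

Next, $v_{t+1}-w_{t+1}=\eta F_t(z_{t+1/2})-\eta F(z_{t+1})$ and $z_{t+1/2}-z_{t+1}=v_{t+1}-v_t$. Therefore $\|v_{t+1}-w_{t+1}\|\le\lambda d_t+\eta\epsilon_t$. Since $2+4\gamma\le3$ and $2\lambda\le1$, the left side of (4) is at most
$$(\mu-\kappa)d_t^2+3\eta\epsilon_td_t+3\eta^2\epsilon_t^2 .$$
Now use $3\eta\epsilon_td_t\le\frac\kappa2d_t^2+\frac9{2\kappa}\eta^2\epsilon_t^2$ and $3\le\frac3{2\kappa}$. $\square$

## B MISSING PROOFS OF THEOREM 1

### B.1 APPROXIMATE MONOTONICITY OF THE POTENTIAL FUNCTION

For RG we have $x_{t+1}=x_t-v_{t+1}$, so Lemma 1 applies to $\xi_t$ and $\xi_{t+1}$. With Lemma 2 it gives, for $t\ge1$,
$$P_{t+1}\le P_t-\tfrac\kappa2d_t^2+e_t.\tag{5}$$

### B.2 FINAL PROOF OF THE RATE

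Since $v_t=z_{t-1}-z_t$, we have $\|v_t\|\le D$ and $d_t\le2D$. Put $b_t=2\langle v_t,x_t\rangle$. Then $|b_t|\le2D^2$, and
$$2\|v_{t+1}\|^2=b_t-b_{t+1}+2\langle v_{t+1}-v_t,x_t\rangle\le b_t-b_{t+1}+2Dd_t .$$
By (4), $2\|v_{t+1}-w_{t+1}\|^2\le\frac12d_t^2+e_t\le Dd_t+e_t$. Hence
$$P_{t+1}\le2\|v_{t+1}\|^2+3\|v_{t+1}-w_{t+1}\|^2\le b_t-b_{t+1}+4Dd_t+2e_t.\tag{6}$$

Let $m=T-s$ and $t=s+k$ with $0\le k<m$. Adding $k^2$ times (5) to $2k+1$ times (6) gives
$$(k+1)^2P_{t+1}-k^2P_t\le(2k+1)(b_t-b_{t+1})+\Big[8Dkd_t-\tfrac\kappa2(kd_t)^2+4Dd_t\Big]+2m^2e_t .$$
Maximizing the quadratic in $kd_t$ and using $d_t\le 2D$ shows that the bracket is at most $32D^2/\kappa+8D^2$. Also,
$$\sum_{k=0}^{m-1}(2k+1)(b_{s+k}-b_{s+k+1})=b_s+2\sum_{k=1}^{m-1}b_{s+k}-(2m-1)b_T\le8mD^2 .$$
Sum over $k$, divide by $m^2$ and use $16\le8/\kappa$. The result is
$$P_T\le\frac{40D^2}{\kappa(T-s)}+2\sum_{t=s}^{T-1}e_t.\tag{7}$$
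By (2), this proves part (a).

Under Assumption 1 the sequence $\epsilon_t$ is bounded, so $\epsilon_t^2=O(\max\|G_t\|)$. Taking $\rho=0$ and $s=\lceil T/2\rceil$ gives the rate in part (b). $\square$

### B.3 CONVERGENCE OF THE ACTIONS

The source paper's proof concerns convergence of the residual, which has now been established. We add convergence of the actions themselves, so that its statement is covered under either meaning of "converges". The argument is of the Fejér type used by Malitsky (2015) and Cevher & Vũ (2021). Neither rate depends on it.

Assume the hypotheses of part (b). By (5), $\sum_td_t^2<\infty$. By (7), $P_t\to0$, so $w_t\to0$ and $v_t\to0$. Let $z^*$ be a cluster point of $(z_t)$. For each $z\in\mathcal Z$ we have $\langle w_t-\eta F(z_t),z-z_t\rangle\le0$, and passing to the limit shows that $z^*$ is a Nash equilibrium.

Put $u_t=\eta F(z_{t+1/2})-\eta F(z^*)$, so that
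$$v_{t+1}=u_t+\big(c_{t+1}+\eta F(z^*)\big)+\eta G_t(z_{t+1/2}).$$
The middle term has nonnegative inner product with $z_{t+1}-z^*$, and monotonicity gives $\langle u_t,z_{t+1/2}-z^*\rangle\ge0$. Thus
$$\langle v_{t+1},z_{t+1}-z^*\rangle\ge\langle u_t,v_t-v_{t+1}\rangle-\eta D\epsilon_t.\tag{8}$$

Let $\Phi_t=\|z_t-z^*\|^2+\|v_t\|^2-2\langle u_{t-1},v_t\rangle$. For $t\ge2$ we have $z_{t+1/2}-z_{t-1/2}=-v_t-(v_t-v_{t-1})$, so $\|u_t-u_{t-1}\|\le\lambda(\|v_t\|+d_{t-1})$. Expanding $\|z_t-z^*\|^2$ with $z_t=z_{t+1}+v_{t+1}$ and using (8), we obtain
$$\begin{aligned}
\Phi_{t+1}-\Phi_t&\le-\|v_t\|^2-2\langle u_t-u_{t-1},v_t\rangle+2\eta D\epsilon_t\\
&\le-(1-2\lambda)\|v_t\|^2+2\lambda d_{t-1}\|v_t\|+2\eta D\epsilon_t\\
&\le\frac{\lambda^2}{1-2\lambda}\,d_{t-1}^2+2\eta D\epsilon_t .
\end{aligned}$$
The last expression is summable. Since $u_t$ is bounded, $\Phi_t-\|z_t-z^*\|^2\to0$. So $\Phi_t$ is bounded and has summable positive increments, and therefore converges. It tends to $0$ along a subsequence, so its limit is $0$ and $z_t\to z^*$. $\square$

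## C MISSING PROOFS OF THEOREM 2

### C.1 APPROXIMATE MONOTONICITY OF THE POTENTIAL FUNCTION

For ARG we have $a_t-z_0=\frac t{t+1}x_t$, and hence
$$(t+1)x_{t+1}=tx_t-(t+1)v_{t+1}.$$
Lemma 1 therefore applies to $t\xi_t$ and $(t+1)\xi_{t+1}$:
$$(t+1)^2P_{t+1}-t^2P_t+q\big((t+1)\xi_{t+1}-t\xi_t\big)\le(t+1)^2(2+4\gamma)\|v_{t+1}-w_{t+1}\|^2.\tag{9}$$
Expanding both sides shows that every quadratic form satisfies
$$q\big((t+1)\xi'-t\xi\big)=(t+1)q(\xi')-tq(\xi)+t(t+1)q(\xi'-\xi).\tag{10}$$
Define $E_t=t^2P_t+tq(\xi_t)$. Combining (9), (10) and Lemma 2 gives
$$E_{t+1}-E_t\le(t+1)\Big(\mu-\frac{\kappa(t+1)}2\Big)d_t^2+(t+1)^2e_t .$$
For $t\ge s$ we have $t+1>2\mu/\kappa$, so
$$E_{t+1}\le E_t+(t+1)^2e_t.\tag{11}$$

### C.2 FINAL PROOF

Since $\|x_T\|\le D$ and $\gamma,\mu\ge0$,
$$E_T\ge T^2\|w_T\|^2-2DT\|w_T\|\ge\tfrac12T^2\|w_T\|^2-2D^2 .$$
Summing (11) from $s$ to $T-1$ and using (2) proves part (a), with $C=(2E_s+4D^2)/\eta^2$.

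Under either hypothesis of part (b), $\epsilon_t$ is bounded, so $\epsilon_t^2=O(\max\|G_t\|)$. If $\sum_tt^2\max\|G_t\|<\infty$, the sum in part (a) is bounded, and $r^{tan}(z_T)=O(1/T)$. Under Assumption 1,
$$\sum_{t=s}^{T-1}\Big(\frac{t+1}T\Big)^2\epsilon_t^2\le\sum_{t=1}^{T}\epsilon_t^2=O\Big(\sum_{t=1}^T\max\|G_t\|\Big),$$
which gives the last bound of part (b). Since $\sum_t\epsilon_t^2<\infty$, the left side tends to $0$ by dominated convergence, and so $r^{tan}(z_T)\to0$. $\square$
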